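# On Numerical Integration in Neural Ordinary Differential Equations at a Fixed Data Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural ordinary differential equation (Neural ODE) trained through a Runge–Kutta solver approximates the inverse modified differential equation (IMDE) of the true system. Zhu, Jin, Zhu and Tang proved this with a sub-exponential remainder, for a short data step $T$, a fixed number $S$ of solver steps, and a loss measured at complex points. Their theorem gives no convergence when $T$ is fixed and the solver step $h=T/S$ is refined. In this paper we prove bounds whose constants are independent of $S$.

(i) For any set of observation lags, and without assuming that $T$ is small, we bound the distance to the IMDE by the loss at real points. At zero loss the bound is $Ce^{-\gamma/(dh)}$, where $d$ is the greatest common divisor of the lags counted in solver steps. For RK4 and many other methods, a lower bound of the same form holds at every loss level.

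(ii) If the true system has an equilibrium, a single lag gives the remainder $e^{-\gamma/h}$ for almost every short $T$.

## 1. Introduction

A Neural ODE (Chen et al., 2018) is fitted to data through a numerical solver, so the learned vector field $f_\theta$ depends on that solver. Zhu et al. (2022) identified the field that is actually learned. It is the field $f_h$ of the inverse modified differential equation (IMDE), whose numerical flow formally equals the exact flow of the true field $f$.

Suppose that the data step $T$ is covered by $S$ Runge–Kutta steps of size $h$, and that $f$ and $f_\theta$ are analytic and bounded by $m$ on a complex ball around $x$. Their main theorem states that, for $T<T_0$, a suitable truncation $f_h^K$ satisfies

$$\|f_\theta(x)-f_h^K(x)\|\le c_1me^{-\gamma/h^{1/q}}+\frac{e}{e-1}\mathcal L. \tag{1}$$

Here $q>1$, and $\mathcal L$ is the supremum of the residual, divided by $T$, over a complex ball.

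The constants in (1) depend on $S$, and the threshold $T_0$ supplied by its proof tends to zero as $S$ grows. In applications, however, the measurements fix $T$ and the user chooses $S$. Moreover, the residual is observed only at real points. A better truncation estimate alone cannot close this gap: an error of size $e^{-\Gamma/T}$ is compatible with zero loss for every $S\ge2$ (Theorem 3.6).

We determine how this obstruction depends on the data. The main tool is the curve obtained by following the true flow forward and the learned flow backward for equal times. Its increments are bounded by the loss, and its initial velocity is the difference of the two fields. This reduces the nonlinear problem to deconvolution in one variable, with no linearization error. The results are as follows.

- For any finite set of lags and any bounded $T$, the distance to the IMDE is controlled by the real loss, or by the residuals on a finite training set. The constants are independent of $S$ and of the dimension. The case of one lag implies (1) with $q=1$, up to the values of the constants.
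- Two suitable lags give the bound $C(\mathcal L+me^{-\gamma/h})$ for the complex loss at fixed $T$, however large $S$ is. For the real loss, a squared logarithm appears and cannot be removed.
- In the original setting of one lag, an equilibrium of $f$ removes the obstruction for almost every short $T$.

### 1.1. Related Works

The formal IMDE also underlies the modifying integrators of Chartier et al. (2007). Zhu et al. (2023) extended (1) to unrolled implicit schemes. Their result keeps the complex loss, the sub-exponential remainder and the dependence on $S$. For linear multistep methods, whose residual is affine in the network, Zhu, Wu and Tang (2022) obtained a bound with a real $L^2$ loss and remainder $e^{-\gamma/h^{2/5}}$. There the data step equals the solver step.

Exponentially small estimates for the forward modified equation are classical (Benettin & Giorgilli, 1994; Hairer & Lubich, 1997; Reich, 1999), and our truncation lemma uses their technique of shrinking complex domains. Jiang et al. (2026) train a network so that its forward modified field matches $f$. We compare the same two fields in our proof.

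Aliasing in system identification was studied by Yue et al. (2016) and Zeng et al. (2022). Cho and Sowers (2026) observed that irregular sampling breaks it in Koopman representations. The recovery of a function from its averages at incommensurate scales is a classical Pompeiu problem (Berenstein & Gay, 1986; Gröchenig et al., 2000). Uniqueness of a vector field with a given time map near a fixed point has been studied under nonresonance conditions (Zhang, 2014; Ribón, 2011). These works supply the qualitative ideas behind our two results. Our contribution is the quantitative estimates for nonlinear fields learned through a solver.

## 2. Preliminaries

Let $\phi_{t,f}$ be the flow of $\dot y=f(y)$, $y\in\mathbb R^D$. We fix a Runge–Kutta method

$$v_i=y+h\sum_{j=1}^I a_{ij}f(v_j),\qquad \Phi_{h,f}(y)=y+h\sum_{i=1}^Ib_if(v_i),$$

with real coefficients and $\sum_i b_i=1$. For an implicit method, the stages are the unique solution near $y$. Put

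$$c_i=\sum_ja_{ij},\qquad \mu=\max\Big\{\sum_i|b_i|,\ \max_i\sum_j|a_{ij}|\Big\}\ge1.$$

We use the Euclidean norm on $\mathbb C^D$. The open complex $r$-neighbourhood of a set $\mathcal K$ is $\mathcal B(\mathcal K,r)$, and its set of real points is $\mathcal B_{\mathbb R}(\mathcal K,r)$. We write $\|g\|_{\mathcal K}=\sup_{\mathcal K}\|g\|$. The fields $f$ and $f_\theta$ are real at real points.

### 2.1. Neural ODE

The training data are pairs $(y,\phi_{jh,f}(y))$, where the *lag* $j$ belongs to a finite set $\mathcal S$ of positive integers. Training reduces the residuals

$$R_j=(\Phi_{h,f_\theta})^j-\phi_{jh,f},\qquad j\in\mathcal S.$$

Throughout,

$$S=\max\mathcal S,\qquad T=Sh,\qquad d=\gcd\mathcal S,\qquad N=S/d.$$

The setting of Zhu et al. (2022) is $\mathcal S=\{S\}$, for which $dh=T$ and $N=1$.

## 3. Main Results

### 3.1. Inverse Modified Differential Equations

The IMDE field is the formal series $f_h=\sum_{k\ge0}h^kf_k$ satisfying $\Phi_{h,f_h}=\phi_{h,f}$. The coefficient of $h^{k+1}$ on the left is $f_k$ plus an expression in $f_0,\dots,f_{k-1}$ and their derivatives. The series is therefore unique, and $f_0=f$. Exchanging $\Phi$ and $\phi$ defines the forward modified field in the same way.

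For fields bounded by $m$ on a complex $r$-neighbourhood, we always use the truncation

$$f_h^K=\sum_{k=0}^Kh^kf_k,\qquad K=\Big\lfloor\frac{r}{192\mu^2mh}\Big\rfloor .$$

### 3.2. Rigorous Analysis

The lags enter through a scalar condition number. Let $\Lambda_n$ be the supremum of $\|u\|_{\mathbb R}$ over all real $T$-periodic trigonometric polynomials $u$ of degree less than $n$ such that

$$\Big|\int_s^{s+jh}u(t)\,dt\Big|\le T\qquad(s\in\mathbb R,\ j\in\mathcal S). \tag{2}$$

This number depends only on $\mathcal S$ and $n$. It is finite for $n\le N$, and $\Lambda_1=1$ (Appendix A). With $\sigma_k=\max_{j\in\mathcal S}|\sin(\pi kj/S)|$, define

$$\mathcal E_\gamma(\varepsilon)=\min_{1\le n\le N}\big(\Lambda_n\varepsilon+me^{-\gamma n/T}\big),\qquad A_\gamma=1+\max_{0<k<N}\frac{e^{-\gamma k/T}}{\sigma_k},$$

where an empty maximum is zero. Finally, let $V_t=\{\phi_{s,f}(x):-t\le s\le t\}$, and let $\Omega$ be the closed real ball with centre $x$ and radius $6mT$.

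**Theorem 3.1.** *Let $x\in\mathbb R^D$, let $m,r,\tau>0$, and assume $T\le\tau r/m$ and $0<r_1\le e^{-16\tau}r/12$. Suppose that the orbit segment $V_{2T}$ exists, that $f$ is analytic and bounded by $m$ on $\mathcal B(V_{2T},r)$, and that $f_\theta$ is analytic and bounded by $m$ on $\mathcal B(\Omega,r)$. Set*

$$\mathcal L_{\mathbb R}=\frac1T\max_{j\in\mathcal S}\|R_j\|_{\mathcal B_{\mathbb R}(V_{T/2},r_1)},\qquad \mathcal L_{\mathbb C}=\frac1T\max_{j\in\mathcal S}\|R_j\|_{\mathcal B(V_{T/2},r_1)}.$$

*There are $C,\gamma,h_0>0$, depending only on $\mu,\tau,r/m$ and $r_1/m$, such that for $h\le h_0$ both losses are defined and*

$$\|f_\theta(x)-f_h^K(x)\|\le C\,\mathcal E_\gamma(\mathcal L_{\mathbb R}), \tag{3}$$

$$\|f_\theta(x)-f_h^K(x)\|\le C\big(A_\gamma\mathcal L_{\mathbb C}+me^{-\gamma/(dh)}\big). \tag{4}$$

*Proof.* See Appendix B.5. ∎

The number $\tau$ is arbitrary. The upper bound on $r_1$ costs nothing, because a loss taken over a larger set is larger.

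For short $T$, the hypotheses of Zhu et al. (2022) imply ours, after passing from their maximum norm to the Euclidean norm. The term $n=1$ in (3) then gives (1) with $q=1$ and a real loss, although with an unspecified constant in place of $e/(e-1)$. The terms with $n>1$ give convergence at fixed $T$.

**Corollary 3.2.** *In Theorem 3.1, put $\ell=1+(T/\gamma)\log_+(m/\mathcal L_{\mathbb R})$, and read $\ell\mathcal L_{\mathbb R}$ and $\ell^2\mathcal L_{\mathbb R}$ as zero if $\mathcal L_{\mathbb R}=0$. The following bounds hold with $C$ independent of $S$.*

*(a) If $\mathcal S$ consists of two consecutive Fibonacci numbers, then*

$$\|f_\theta(x)-f_h^K(x)\|\le C\big(\min\{\mathcal L_{\mathbb C},\,\ell^2\mathcal L_{\mathbb R}\}+me^{-\gamma/h}\big).$$

*(b) If $\mathcal S$ contains $S-2^i$ for every integer $i\ge0$ with $2^i\le S/2$, then*

$$\|f_\theta(x)-f_h^K(x)\|\le C\big(\ell\,\mathcal L_{\mathbb R}+me^{-\gamma/(2h)}\big).$$

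The real loss can in turn be replaced by a quantity computed during training.

**Corollary 3.3.** *In Theorem 3.1, let $\delta\le r_1/480$. Suppose that, for each $j\in\mathcal S$, every point of $\mathcal B_{\mathbb R}(V_{T/2},r_1)$ lies within distance $\delta$ of a training input with lag $j$. Let $\widehat{\mathcal L}$ be the largest norm of a training residual, divided by $T$. Then (3) holds, for new constants with the same dependence, with $\mathcal L_{\mathbb R}$ replaced by*

$$2\widehat{\mathcal L}+(\mu+1)me^{-r_1/(480\delta)}.$$

*Proof of both corollaries.* See Appendix B.6. ∎

### 3.3. The Discrepancy between $f_\theta$ and $f$

**Corollary 3.4.** *If the method has order $p$, each bound in Section 3.2 also holds for $\|f_\theta(x)-f(x)\|$ after adding $C'm(mh/r)^p$, where $C'$ depends only on $p$ and $\mu$.*

*Proof.* Combine the bound with the last assertion of Lemma B.2. ∎

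For instance, two Fibonacci lags give $\|f_\theta(x)-f(x)\|=O(h^p+\mathcal L_{\mathbb C})$ as $S\to\infty$ with $T$ fixed. For a single lag this is false in general, by Theorem 3.6.

### 3.4. Learning Systems with an Equilibrium

We now return to $\mathcal S=\{S\}$. Suppose $f(x^*)=0$, and let $\lambda=(\lambda_1,\dots,\lambda_D)$ list the eigenvalues of $f'(x^*)$. Call $T$ *nonresonant* if there are $a\in(0,1]$ and $\nu\ge0$ such that

$$|T\,k\cdot\lambda-2\pi\mathrm il|\ge a(1+|k|_1)^{-\nu}\qquad(k\in\mathbb Z^D,\ l\in\mathbb Z\setminus\{0\}). \tag{5}$$

Every $T$ is nonresonant if the eigenvalues are real. For arbitrary eigenvalues, almost every $T$ is nonresonant (Appendix B.7).

**Theorem 3.5.** *Let $\mathcal K\subset\mathbb R^D$ be a compact convex set containing $x$ and a zero $x^*$ of $f$. Suppose $f$ and $f_\theta$ are analytic and bounded by $m$ on $\mathcal B(\mathcal K,r)$. Let $T\le r/(192\mu^2m)$ be nonresonant, let $0<r_1\le r/2$, and assume*

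$$\varepsilon:=\frac{\|R_S\|_{\mathcal B_{\mathbb R}(x,r_1)}}{mT}\le\frac1{16}.$$

*There are $C,c>0$, independent of $S$ and $f_\theta$, such that for every $S\ge1$*

$$\|f_\theta(x)-f_h^K(x)\|\le19m\exp\Big(-\frac{r}{3840\mu^2mh}\Big)+Cm\exp\Big(-\frac{c\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

*The last term is read as zero when $\varepsilon=0$.*

*Proof.* See Appendix B.7. ∎

The equilibrium may be degenerate, and it need not lie where the loss is measured. The three benchmark fields of Zhu et al. (2022) all vanish at the origin.

### 3.5. Discussion on Conditions in Theorems 3.1 and 3.5

The function $\mathcal E$ describes the true worst case, up to the prefactor and the constant in the exponent.

**Theorem 3.6.** *Let $D\ge2$. Assume that $d\ge2$, or that $\zeta\mapsto\sum_ib_ie^{c_i\zeta}$ has a complex zero. There are $c,\Gamma>0$, depending only on the method, $\tau$ and $r/m$, with the following property. For every $0\le\varepsilon\le m$, some pair $f,f_\theta$ satisfying the hypotheses of Theorem 3.1 has*

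$$\mathcal L_{\mathbb R}\le\varepsilon,\qquad f_h^K=f,\qquad \|f_\theta(x)-f_h^K(x)\|\ge c\,\mathcal E_\Gamma(\varepsilon).$$

*For $\varepsilon=0$ one can also arrange $\mathcal L_{\mathbb C}=0$, and the lower bound is $cme^{-\Gamma/(dh)}$.*

*Proof.* See Appendix B.8. ∎

By Hadamard's factorization theorem, the exponential sum has a zero whenever two distinct nodes carry nonzero total weight. This covers Heun's method and RK4.

The logarithms in Corollary 3.2 are therefore necessary. Lemma A.1 gives $\Lambda_n\ge n$ for all lags, and $\Lambda_n\ge n^2/4$ for Fibonacci lags. For $n<\frac{T}{2\Gamma}\log(m/\varepsilon)$, the exponential term of $\mathcal E_\Gamma(\varepsilon)$ exceeds $\sqrt{m\varepsilon}$. Hence the power $\ell^2$ in (a) is optimal, and no choice of lags improves the power $\ell$ in (b).

Taking $\mathcal S=\{S\}$ in Theorem 3.6 shows that the equilibrium cannot be dropped from Theorem 3.5. Some values of $T$ must also be excluded.

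**Example 3.7.** Identify $\mathbb R^2$ with $\mathbb C$, and take $f(y)=\mathrm iy$ and $T=2\pi/k$ for a large integer $k$. The map $y\mapsto y+\eta y^{k+1}$ commutes with $\phi_{T,f}$. For small $\eta\ne0$, pulling $f$ back by this map gives an analytic field $f_\theta\ne f$ with the same time-$T$ flow. As $S\to\infty$, its loss tends to zero, but its distance to $f_h^K$ does not.

## 4. Conclusion and Limitations

At a fixed data step, the worst-case distance from the IMDE is governed by the arithmetic of the lags. Coprime lags make the remainder exponentially small in the solver step. An equilibrium has the same effect for a single nonresonant lag. In both cases, the loss at real points suffices.

We still assume that both fields are bounded on a complex neighbourhood and that the solver step is constant. The constants in Theorem 3.1 deteriorate quickly with $\tau$, and we do not match $\gamma$ with $\Gamma$. The dependence on the loss in Theorem 3.5 is weaker than any power, and we do not know whether it is optimal.

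## References

- Benettin, G. and Giorgilli, A. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.* 74, 1994.
- Berenstein, C. A. and Gay, R. A local version of the two-circles theorem. *Israel J. Math.* 55, 1986.
- Chartier, P., Hairer, E. and Vilmart, G. Numerical integrators based on modified differential equations. *Math. Comp.* 76, 2007.
- Chen, R. T. Q., Rubanova, Y., Bettencourt, J. and Duvenaud, D. Neural ordinary differential equations. *NeurIPS*, 2018.
- Cho, Y. and Sowers, R. Koopman representations for non-vanishing time intervals: an optimization approach and sampling effects. arXiv:2604.11715, 2026.
- Gröchenig, K., Heil, C. and Walnut, D. Nonperiodic sampling and the local three squares theorem. *Ark. Mat.* 38, 2000.
- Hairer, E. and Lubich, C. The life-span of backward error analysis for numerical integrators. *Numer. Math.* 76, 1997.
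- Jiang, H., Guo, Y., Zhu, A. and Li, Q. Accelerating dynamical systems simulation via modified-equation-aware learning. arXiv:2612.01280, 2026.
- Reich, S. Backward error analysis for numerical integrators. *SIAM J. Numer. Anal.* 36, 1999.
- Ribón, J. Embedding smooth and formal diffeomorphisms through the Jordan–Chevalley decomposition. arXiv:1107.3601, 2011.
- Rüssmann, H. On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus. *Lecture Notes in Physics* 38, 1975.
- Yue, Z. et al. Systems aliasing in dynamic network reconstruction: issues on low sampling frequencies. arXiv:1605.08590, 2016.
- Zeng, Z., Yue, Z., Mauroy, A., Gonçalves, J. and Yuan, Y. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021, 2022.
- Zhang, X. The embedding flows of $C^\infty$ hyperbolic diffeomorphisms. arXiv:1407.7949, 2014.
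- Zhu, A., Bertalan, T., Zhu, B., Tang, Y. and Kevrekidis, I. G. Implementation and (inverse modified) error analysis for implicitly-templated ODE-nets. arXiv:2303.17824, 2023.
- Zhu, A., Jin, P., Zhu, B. and Tang, Y. On numerical integration in neural ordinary differential equations. *ICML*, PMLR 162, 2022. Cited as Zhu et al. (2022).
- Zhu, A., Wu, S. and Tang, Y. Error analysis based on inverse modified differential equations for discovery of dynamics using linear multistep methods and deep learning. arXiv:2209.12123, 2022.

## Appendix A. Calculation of the Condition Numbers

Let $w$ be a trigonometric polynomial with angular frequencies at most $\pi/\delta$ in modulus. By Bernstein's inequality, $w$ differs from its centred average over a window of length $\delta$ by at most $\frac\delta4\|w'\|_{\mathbb R}\le\frac\pi4\|w\|_{\mathbb R}$. Hence

$$\|w\|_{\mathbb R}\le\frac5\delta\sup_s\Big|\int_s^{s+\delta}w\Big|. \tag{6}$$

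**Lemma A.1.** *Let $1\le n\le N$.*

1. *For all lags, $\Lambda_1=1$, $n\le\Lambda_n\le2N^3$ and $A_\gamma\le2N^3$.*
2. *For two consecutive Fibonacci lags, $n^2/4\le\Lambda_n\le Cn^2$ with an absolute constant $C$, and $A_\gamma\le1+T/\gamma$.*
3. *For the lags of Corollary 3.2(b), $\Lambda_n\le40n$ whenever $n-1\le S/2$.*

*Proof.* (1) Write $u=\sum_{|k|<n}u_ke^{2\pi\mathrm iks/T}$. For $k\ne0$, the $k$th Fourier coefficient of $T^{-1}\int_s^{s+jh}u$ has modulus

$$|u_k|\,\frac{|\sin(\pi kj/S)|}{\pi|k|}. \tag{7}$$

If $0<k<N$, some $kj/S$ is a non-integer multiple of $1/N$, so $\sigma_k\ge2/N$. Thus (2) gives $|u_k|\le\pi|k|N/2$, and the lag $S$ gives $|u_0|\le1$. The upper bounds and $\Lambda_1=1$ follow. Testing with $\cos(2\pi ks/T)$ gives $\Lambda_n\ge\pi k/\sigma_k$ for $0<k<n$. In particular, $\Lambda_n\ge\pi(n-1)\ge n$ for $n\ge2$.

(2) Let $\mathcal S=\{S',S\}$ and $\alpha=S'/S$. Here $N=S$. Write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$.

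The polynomial $Q(t)=t^2+t-1$ satisfies $|Q(\alpha)|=S^{-2}$ by Cassini's identity. It also satisfies $|Q(l/k)|\ge k^{-2}$ for integers $l$ and $k\ge1$, and $|Q'|\le3$ on $[0,1]$. These facts give $\langle k\alpha\rangle\ge1/(4k)$ for $0<k\le S/2$. For $S/2<k<S$, the same bound follows from $\langle k\alpha\rangle\ge1/S$. Therefore $\sigma_k\ge2\langle k\alpha\rangle\ge1/(2k)$, which bounds $A_\gamma$.

We next use the counting argument of Rüssmann (1975). The points $k\alpha$, $0\le k<n$, are $1/(4n)$-separated modulo one, so $\sum_{0<k<n}\sigma_k^{-2}\le Cn^2$. By (7), Parseval's identity and Cauchy–Schwarz,

$$\Lambda_n\le1+\pi n\Big(2\sum_{0<k<n}\sigma_k^{-2}\Big)^{1/2}\le Cn^2.$$

For $n\ge2$, let $k\ge n/2$ be the largest Fibonacci number below $n$. It is the denominator of a convergent of $\alpha$, so $\sigma_k\le\pi/k$. Hence $\Lambda_n\ge k^2\ge n^2/4$.

(3) For $n\ge2$, choose $i\ge0$ with $S/(4(n-1))<2^i\le S/(2(n-1))$, and put $\delta=2^ih$. Subtracting the integrals in (2) for the lags $S$ and $S-2^i$ gives $|\int_s^{s+\delta}u|\le2T$ for all $s$. Now (6) gives $\|u\|_{\mathbb R}\le10T/\delta\le40n$. ∎

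## Appendix B. Proofs

We rescale space by $r$ and time by $r/m$, so that $m=r=1$. The letters $C,c$ denote positive constants that may change from line to line, with the dependence allowed in the statement being proved.

### B.1. Properties of Runge–Kutta Methods

Let $\Psi$ denote either the Runge–Kutta method or the exact flow, and write $\Psi_{h,g}=\mathrm{id}+h\psi_{h,g}$.

**Lemma B.1.** *Let $g,\hat g$ be analytic and bounded by $M$ on $\mathcal B(y,\delta)$. Let $h\in\mathbb C$ satisfy $\vartheta:=\mu M|h|/\delta\le1/4$. Then $\psi_{h,g}(y)$ is defined, and it is analytic in $y$, $h$ and any parameter on which $g$ depends analytically. Moreover,*

$$\|\psi_{h,g}(y)\|\le\mu M,\qquad\|\psi_{h,g}(y)-g(y)\|\le2\mu\vartheta M. \tag{8}$$

*With $u=g-\hat g$,*

$$\begin{aligned}\|\psi_{h,g}(y)-\psi_{h,\hat g}(y)-u(y)\|&\le\mu\sup_{y'}\|u(y')-u(y)\|+4\mu\vartheta\sup_{y'}\|u(y')\|\\&\le6\mu\vartheta\|u\|_{\mathcal B(y,\delta)}.\end{aligned} \tag{9}$$

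*The suprema are over $\|y'-y\|\le\mu M|h|$. If $y,h,g,\hat g$ are real, only real $y'$ are needed.*

*Proof.* By Cauchy's estimate, both fields are $2M/\delta$-Lipschitz on $\mathcal B(y,\delta/2)$. The stage iteration is thus a contraction with factor $2\vartheta\le1/2$ on stages within distance $\mu M|h|$ of $y$. This gives existence, analyticity and (8).

Let $v_i,\hat v_i$ be the two sets of stages, and let $U=\sup_{y'}\|u(y')\|$. Subtracting the stage equations gives $\max_i\|v_i-\hat v_i\|\le2\mu|h|U$. The vector on the left of (9) equals

$$\sum_ib_i\big(u(v_i)-u(y)\big)+\sum_ib_i\big(\hat g(v_i)-\hat g(\hat v_i)\big).$$

This proves the first inequality. Cauchy's estimate for $u$ proves the second.

For the exact flow, use the stages $v_t=y+h\int_0^tg(v_s)\,ds$, $0\le t\le1$, and replace the sums by integrals. ∎

### B.2. Estimation of the Truncation

**Lemma B.2.** *Let $(\Psi,\hat\Psi)$ be $(\Phi,\phi)$ or $(\phi,\Phi)$. Let $w$ be analytic and bounded by $1$ on $\mathcal B(\mathcal K,1)$, and let $w_h=\sum h^kw_k$ solve $\Psi_{h,w_h}=\hat\Psi_{h,w}$ formally. If $K=\lfloor1/(192\mu^2h)\rfloor\ge1$, then*

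$$\|w_h^K\|_{\mathcal B(\mathcal K,3/4)}\le2,\qquad\|\Psi_{h,w_h^K}-\hat\Psi_{h,w}\|_{\mathcal B(\mathcal K,1/2)}\le h\,2^{1-K}.$$

*If the method has order $p$, then also $\|w_h^K-w\|_{\mathcal B(\mathcal K,3/4)}\le C'h^p$, with $C'=C'(p,\mu)$.*

*Proof.* Fix $n\ge1$. Put $\delta=1/(4n)$, $h_n=1/(96\mu^2n)$ and $U_j=\mathcal B(\mathcal K,1-j\delta)$. For complex $|h|\le h_n$, define

$$g_0=w,\qquad g_{j+1}=g_j-\psi_{h,g_j}+\hat\psi_{h,w}\quad\text{on }U_{j+1},\qquad0\le j\le n.$$

We claim that

$$\|g_{j+1}-g_j\|_{U_{j+1}}\le\Big(\frac{|h|}{2h_n}\Big)^{j+1}. \tag{10}$$

For $j=0$ this follows from (8) with $M=1$. If it holds for all earlier indices, then $\|g_i-w\|_{U_i}\le1$ for $i\le j$. So (9) applies to $g_j,g_{j-1}$ with $M=2$. Its factor $6\mu\vartheta$ equals $|h|/(2h_n)$, which completes the induction.

The function $g_n$ is analytic in $(y,h)$, and (10) gives $\psi_{h,g_n}-\hat\psi_{h,w}=O(h^{n+1})$. By uniqueness of the formal solution, the Taylor coefficients of $g_n$ in $h$ up to order $n$ are $w_0,\dots,w_n$. This holds on $U_{n+1}$, and hence on $U_n=\mathcal B(\mathcal K,3/4)$ by the identity theorem. Since $\|g_n-w\|_{U_n}\le1$, its coefficient of any order $k\ge1$ is bounded by $h_n^{-k}$.

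Now take $n=K$, so that the given step satisfies $h\le h_K/2$. On $U_K$ we obtain $\|w_h^K-w\|\le1$ and $\|w_h^K-g_K\|\le2^{-K}$. By (9) and (10), on $U_{K+1}\supset\mathcal B(\mathcal K,1/2)$,

$$\|\psi_{h,w_h^K}-\hat\psi_{h,w}\|\le\tfrac54\,2^{-K}+4^{-K-1}\le2^{1-K}.$$

Finally, taking $n=k$ gives $\|w_k\|\le(96\mu^2k)^k$. For a method of order $p$, uniqueness gives $w_k=0$ for $0<k<p$. Since $96\mu^2kh\le1/2$ for $k\le K$,

$$\|w_h^K-w\|\le(96\mu^2h)^p\sum_{k\ge p}k^p2^{p-k}.\qquad∎$$

### B.3. Estimates from Real Points

Write $\operatorname{osc}_\delta u(y)=\sup\{\|u(y')-u(y)\|:y'\in\mathbb R^D,\ \|y'-y\|\le\delta\}$.

**Lemma B.3.** *Let $x$ be real, and let $u$ be analytic and bounded by $M$ on $\mathcal B(x,\rho)$. Let $B\ge1$ and $\omega:=\rho/(240B\delta)\ge1$. If*

$$\|u(y)\|\le\varepsilon+B\operatorname{osc}_\delta u(y)\qquad\text{on }\mathcal B_{\mathbb R}(x,\rho/4),$$

*then $\|u(x)\|\le\max\{2\varepsilon,Me^{-\omega}\}$.*

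*Proof.* We may assume $x=0$ and $\rho=M=1$. Put $W(y)=\exp(-16\omega\sum_iy_i^2)$, and let $a$ be the supremum of $\|Wu\|$ on the real unit ball. Since $\|u(0)\|\le a$, we may assume $a>e^{-\omega}$. The supremum is then attained at a real point $y_0$ with $\|y_0\|<1/4$.

Fix a real unit vector $\xi$. On $|\zeta|\le1/2$, the function $(Wu)(y_0+\zeta\xi)$ is bounded by $e^{4\omega}\le ae^{5\omega}$. On the real diameter it is bounded by $a$. In either half-disc, the harmonic measure of the arc at $\zeta$ is

$$\frac2\pi\Big|\arg\frac{1+2\zeta}{1-2\zeta}\Big|\le3|\zeta|.$$

The two-constants theorem therefore gives $\|(Wu)(y_0+\zeta\xi)\|\le ae^{15\omega|\zeta|}$. Also $|W(y_0)/W(y_0+\zeta\xi)|\le e^{16\omega|\zeta|}$. Hence

$$\|u(y_0+\zeta\xi)\|\le e^{31\omega|\zeta|}\|u(y_0)\|.$$

Apply the Schwarz lemma to $u(y_0+\zeta\xi)-u(y_0)$ on the disc of radius $1/(31\omega)\ge\delta$. It gives

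$$\operatorname{osc}_\delta u(y_0)\le31(e+1)\omega\delta\|u(y_0)\|\le\frac{\|u(y_0)\|}{2B}.$$

The hypothesis now yields $\|u(0)\|\le a\le\|u(y_0)\|\le2\varepsilon$. ∎

**Lemma B.4.** *Let $f,f_\theta$ be analytic and bounded by $1$ on $\mathcal B(x,1)$, and let $K\ge1$ and $\rho\le1/4$. If $\|\Phi_{h,f_\theta}-\phi_{h,f}\|\le h\varepsilon$ on $\mathcal B_{\mathbb R}(x,\rho)$, then*

$$\|f_\theta(x)-f_h^K(x)\|\le4\varepsilon+19e^{-\rho/(960\mu^2h)}.$$

*Proof.* By Lemma B.2, $u=f_\theta-f_h^K$ is bounded by $3$ on $\mathcal B(x,3/4)$. We may thus assume $\omega:=\rho/(960\mu^2h)\ge1$.

Use the first inequality of (9) with $M=2$ and $\delta=1/2$, so that $4\mu\vartheta\le1/12$. Together with Lemma B.2, it gives on $\mathcal B_{\mathbb R}(x,\rho)$

$$\|u\|\le\varepsilon+2^{1-K}+\mu\operatorname{osc}_{2\mu h}u+\tfrac1{12}\big(\|u\|+\operatorname{osc}_{2\mu h}u\big).$$

Hence $\|u\|\le2(\varepsilon+2^{1-K})+2\mu\operatorname{osc}_{2\mu h}u$. Lemma B.3 gives $\|u(x)\|\le4\varepsilon+2^{3-K}+3e^{-\omega}$. Since $K\ge20\omega-1$, we have $2^{3-K}\le16e^{-\omega}$. ∎

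### B.4. Recovering a Derivative from Increments

**Lemma B.5.** *Let $z$ be a scalar analytic function on $\mathcal B([-2T,2T],3\rho)\subset\mathbb C$, real at real points, with $z(0)=0$ and $|z'|\le M$. Consider the condition*

$$|z(s+jh)-z(s)|\le T\varepsilon\qquad\big(j\in\mathcal S,\ \operatorname{dist}(s,[-T/2,T/2])\le\rho\big). \tag{11}$$

*(a) If (11) holds for real $s$, then for $1\le n\le N$, with an absolute constant $C$,*

$$|z'(0)|\le C\big(\Lambda_n\varepsilon+Me^{-\rho n/(2T)}\big).$$

*(b) If (11) holds for complex $s$, then, with $C$ depending only on an upper bound for $T/\rho$,*

$$|z'(0)|\le C\big(A_{\rho/2}\,\varepsilon+Me^{-\rho/(2dh)}\big).$$

*Proof of (a).* Put $\omega=2\pi n/T$ and $J=\lfloor\omega\rho/8\rfloor$. If $J=0$, the claim follows from $|z'(0)|\le M$. Assume $J\ge1$.

Let $\tilde z$ be the $T$-periodic extension of $z|_{[-T/2,T/2)}$. For $s\in[-T/2,T/2)$, the value $\tilde z(s+jh)$ is either $z(s+jh)$ or $z(s+jh-T)$. Using (11) for the lags $j$ and $S$, and then periodicity, we get

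$$|\tilde z(s+jh)-\tilde z(s)|\le2T\varepsilon\qquad(s\in\mathbb R,\ j\in\mathcal S). \tag{12}$$

A real point $s$ is moved into $[-T/2,T/2)$ by at most $2|s|/T$ shifts of length $T$. Thus $|\tilde z(s)-z(s)|\le2\varepsilon|s|$ for $|s|\le\rho$. Also $|\tilde z(s)|\le M|s|$ on all of $\mathbb R$.

Let $P$ be the Taylor polynomial of $z$ at $0$ of degree $J$. The $k$th Taylor coefficient of $z$ is at most $M(2\rho)^{1-k}$ in modulus. Bounding the Taylor tail for $|s|\le\rho$, and bounding $P$ itself for $|s|>\rho$, we obtain

$$|\tilde z(s)-P(s)|\le2\varepsilon|s|+3M|s|\,(|s|/\rho)^J\qquad(s\in\mathbb R). \tag{13}$$

We now smooth $\tilde z$ with a cutoff of Ehrenpreis type. Fix a real even Schwartz function $\chi$ whose transform $\hat\chi(\xi)=\int\chi(t)e^{-\mathrm i\xi t}dt$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$. Set

$$\kappa(t)=\chi(t)\Big(\frac{\sin(t/(4J))}{t/(4J)}\Big)^J.$$

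Then $\hat\kappa$ is the convolution of $\hat\chi$ with a probability measure on $[-\frac14,\frac14]$. So $\hat\kappa=1$ near $0$, and $\hat\kappa(\xi)=0$ for $|\xi|\ge1$. Direct differentiation gives

$$|\kappa|\le|\chi|,\qquad|\kappa'(t)|\le\big(|\chi(t)|+|\chi'(t)|\big)\min\{1,4J/|t|\}^J. \tag{14}$$

The function $v(s)=\int\kappa(t)\tilde z(s-t/\omega)\,dt$ is a real $T$-periodic trigonometric polynomial of degree less than $n$. Its increments over the lags are at most $2T\varepsilon\|\chi\|_{L^1}$, by (12). Applying the definition of $\Lambda_n$ to $v'$ gives $|v'(0)|\le C\Lambda_n\varepsilon$.

Convolution with $\kappa$ reproduces polynomials, because $\hat\kappa=1$ near $0$. Therefore, by (13) and (14),

$$|v'(0)-z'(0)|=\Big|\omega\int\kappa'(t)(\tilde z-P)(-t/\omega)\,dt\Big|\le C\varepsilon+CM\Big(\frac{4J}{\omega\rho}\Big)^J.$$

The last power is at most $2^{-J}\le2e^{-\rho n/(2T)}$. Since $\Lambda_n\ge1$, this proves (a).

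*Proof of (b).* Let $H(s)=(\pi/T)^2/\sin^2(\pi s/T)$. Integration around the rectangle $|\operatorname{Re}s|\le T/2$, $|\operatorname{Im}s|\le\rho$ gives

$$z'(0)=\frac1{2\pi\mathrm i}\oint z(s)H(s)\,ds.$$

On the two vertical sides, $H(\pm T/2+\mathrm it)=(\pi/T)^2/\cosh^2(\pi t/T)$. By (11) for the lag $S$, these sides together contribute at most $\varepsilon$.

On the horizontal sides $\operatorname{Im}s=\pm\rho$,

$$H(s)=-4(\pi/T)^2\sum_{k\ge1}ke^{\pm2\pi\mathrm iks/T}.$$

The periodic extensions of $z(\cdot\pm\mathrm i\rho)|_{[-T/2,T/2)}$ satisfy (12), by the same argument as before, and they have oscillation at most $MT$. Their Fourier coefficients of index $\pm k$ are thus at most $MT$. For $0<k<N$, they are also at most $T\varepsilon/\sigma_k$. Consequently

$$|z'(0)|\le\varepsilon+4\pi\varepsilon\sum_{0<k<N}\frac{ke^{-2\pi k\rho/T}}{\sigma_k}+4\pi M\sum_{k\ge N}ke^{-2\pi k\rho/T}.$$

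Now use $\sum_kke^{-\pi k\rho/T}\le C$ and $N/T=1/(dh)$. ∎

### B.5. Proof of Theorem 3.1

*Step 1: replacing the solver by a flow.* Take $h_0$ small enough that $K\ge1$. Let $g$ be the truncated forward modified field of $f_\theta$, given by Lemma B.2 with $\mathcal K=\Omega$. It is real at real points and bounded by $2$ on $\mathcal B(\Omega,3/4)$. Hence it is $8$-Lipschitz on the convex set $\mathcal B(\Omega,1/2)$.

Real orbits of $g$ starting in $V_{2T}$ stay in $\Omega$ for $|t|\le2T$. Since $(e^{16\tau}+2)r_1\le1/4$, Grönwall's inequality shows that $\phi_{t,g}(y)$ is defined and analytic, with

$$\phi_{t,g}(y)\in\mathcal B(\Omega,1/4)\qquad\text{for }y\in\mathcal B(V_{2T},r_1),\ t\in\mathcal B([-2T,2T],r_1). \tag{15}$$

By (8) and Cauchy's estimate, $\Phi_{h,f_\theta}$ is $(1+4\mu h)$-Lipschitz on $\mathcal B(\Omega,1/2)$. Summing the local errors from Lemma B.2 gives

$$\|(\Phi_{h,f_\theta})^j-\phi_{jh,g}\|_{\mathcal B(V_{2T},r_1)}\le e^{4\mu\tau}T2^{1-K}\qquad(j\le S). \tag{16}$$

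We choose $h_0$ so that $e^{4\mu\tau}\tau2^{1-K}<1/4$. By induction on $j$, this keeps the numerical iterates in $\mathcal B(\Omega,1/2)$ and justifies the summation.

The field $f$ is $2$-Lipschitz on the balls of radius $1/2$ centred on $V_{2T}$. Its orbits from $\mathcal B(V_{T/2},r_1)$ therefore stay in $\mathcal B(V_{2T},1/2)$ up to time $T$. Thus each $R_j/T$ is analytic and bounded by $\mu+1$ on $\mathcal B(V_{T/2},r_1)$.

*Step 2: the comparison curve.* Put $\rho=r_1/(e^{4\tau}+4)$. Fix $y\in\mathcal B_{\mathbb R}(x,\rho)$, and write $y_s=\phi_{s,f}(y)$. If $s_0\in[-2T,2T]$ and $|s-s_0|<4\rho$, then Grönwall's inequality gives $\|y_s-\phi_{s_0,f}(x)\|<r_1$. As in the Alekseev–Gröbner formula, consider

$$Z(s)=\phi_{-s,g}(y_s).$$

By (15), $Z$ is analytic on $\mathcal B([-2T,2T],4\rho)$, and $\|Z-x\|\le6\tau+1$ there. Hence $\|Z'\|\le(6\tau+1)/\rho$ on $\mathcal B([-2T,2T],3\rho)$. Moreover,

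$$Z(0)=y,\qquad Z'(0)=f(y)-g(y).$$

Let $t=jh$ with $j\in\mathcal S$, and let $\operatorname{dist}(s,[-T/2,T/2])\le\rho$. Then

$$Z(s+t)=\phi_{-s-t,g}\big(\phi_{t,f}(y_s)\big),\qquad Z(s)=\phi_{-s-t,g}\big(\phi_{t,g}(y_s)\big).$$

These are the endpoints of the paths $\phi_{-\sigma(s+t),g}(y_{s+t})$ and $\phi_{t-\sigma(s+t),g}(y_s)$, $0\le\sigma\le1$. Both paths lie in $\mathcal B(\Omega,1/4)$, by (15). Grönwall's inequality and (16) give

$$\|Z(s+t)-Z(s)\|\le C\|\phi_{t,f}(y_s)-\phi_{t,g}(y_s)\|\le C\big(\|R_j(y_s)\|+T2^{-K}\big).$$

Here $y_s\in\mathcal B(V_{T/2},r_1)$, and $y_s$ is real when $s$ is real.

Apply Lemma B.5 to $z=\xi\cdot(Z-y)$ for every real unit vector $\xi$. It follows that $\|f-g\|\le\varepsilon'$ on $\mathcal B_{\mathbb R}(x,\rho)$, where $\varepsilon'$ may be taken to be either of

$$C\big(\Lambda_n(\mathcal L_{\mathbb R}+2^{-K})+e^{-\rho n/(2T)}\big),\qquad C\big(A_{\rho/2}(\mathcal L_{\mathbb C}+2^{-K})+e^{-\rho/(2dh)}\big).$$

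*Step 3: returning to the IMDE.* Take $h_0\le\rho/4$. Orbits of $f$ and $g$ from $\mathcal B_{\mathbb R}(x,\rho/2)$ then stay in $\mathcal B_{\mathbb R}(x,\rho)$ up to time $h$. So on the smaller ball,

$$\|\Phi_{h,f_\theta}-\phi_{h,f}\|\le h\,2^{1-K}+\|\phi_{h,g}-\phi_{h,f}\|\le h(2^{1-K}+2\varepsilon').$$

Lemma B.4 yields $\|f_\theta(x)-f_h^K(x)\|\le C(\varepsilon'+e^{-c/h})$.

By Lemma A.1, both $\Lambda_n$ and $A_{\rho/2}$ are at most $2(\tau/h)^3$. Their products with $2^{-K}$ are therefore at most $Ce^{-c/h}$. Finally, $n/T\le1/(dh)\le1/h$, and decreasing $\gamma$ can only increase $A_\gamma$. Taking $\gamma=\min\{c,\rho/2\}$ proves (3) and (4). ∎

### B.6. Proofs of Corollaries 3.2 and 3.3

For Corollary 3.2(a), we have $d=1$. The bound with $\mathcal L_{\mathbb C}$ follows from (4) and Lemma A.1(2).

For the bounds with $\mathcal L_{\mathbb R}$, note that $me^{-\gamma\lfloor\ell\rfloor/T}\le\mathcal L_{\mathbb R}$. Apply (3) and Lemma A.1 with $n=\min\{\lfloor\ell\rfloor,S\}$ in (a), and with $n=\min\{\lfloor\ell\rfloor,\lfloor S/2\rfloor+1\}$ in (b).

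For Corollary 3.3, recall that $u=R_j/T$ is analytic and bounded by $\mu+1$ on $\mathcal B(V_{T/2},r_1)$. The sampling hypothesis gives $\|u\|\le\widehat{\mathcal L}+\operatorname{osc}_\delta u$ on $\mathcal B_{\mathbb R}(V_{T/2},3r_1/4)$. Apply Lemma B.3, with $B=1$ and radius $r_1/2$, at each point of $\mathcal B_{\mathbb R}(V_{T/2},r_1/2)$. This bounds the real loss on that set by the stated quantity. Now use Theorem 3.1 with $r_1/2$ in place of $r_1$. ∎

### B.7. Proof of Theorem 3.5

We first verify that almost every $T$ is nonresonant. Fix $T_0$ and $\nu=D+2$. If $(k,l)$ violates (5) at some $T\le T_0$, then $|k\cdot\lambda|\ge5/T_0$ and $|l|\le C(1+|k|_1)$. The values of $T$ at which this pair violates (5) have measure at most $T_0a(1+|k|_1)^{-\nu}$. Summing over $(k,l)$ gives at most $Ca$, which tends to zero with $a$.

We shall use the classical propagation of smallness. Let $G\subset\mathbb C^D$ be connected and open, let $B\subset G$ be a ball of $\mathbb R^D$, and let $G'\subset G$ be compact. There is $c\in(0,1)$ such that every bounded analytic $u$ on $G$ satisfies

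$$\|u\|_{G'}\le\|u\|_B^c\,\|u\|_G^{1-c}. \tag{17}$$

This follows from the two-constants theorem in each variable, and then the three-circles theorem along a chain of balls.

**Lemma B.6.** *Suppose $\|z_{k+1}-z_k-hw(z_k)\|\le h\eta$ for $0\le k<S$. Suppose also that $w$ has Lipschitz constant at most $1/(4T)$ on a set containing all the $z_k$. Then $T\|w(z_0)\|\le2\|z_S-z_0\|+2T\eta$.*

*Proof.* Let $a=\max_k\|z_k-z_0\|$. Summation gives $a\le T(\|w(z_0)\|+\eta)+a/4$. Hence

$$\|z_S-z_0-Tw(z_0)\|\le\frac a4+T\eta\le\frac T3\|w(z_0)\|+\frac43T\eta,$$

and the claim follows. ∎

Write $\mathcal B_a=\mathcal B(\mathcal K,a)$, $\phi_t=\phi_{t,f}$ and $\Phi=\Phi_{h,f_\theta}=\mathrm{id}+h\psi$. By Lemma B.1, $\psi$ is bounded by $\mu$ on $\mathcal B_{7/8}$, so it is $8\mu$-Lipschitz on $\mathcal B_{3/4}$. Every composition below moves points by at most $8\mu T\le1/24$, so it is defined on the stated sets. Note also that $K\ge1$ for every $S$.

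*Step 1: creating a common fixed point.* By (17), $\|\Phi^S-\phi_T\|_{\mathcal B_{1/2}}\le C\eta$, where $\eta=\varepsilon^c$. Lemma B.6, applied to $z_k=\Phi^k(x^*)$, gives $\|\psi(x^*)\|\le C\eta$. The map $F=\Phi-h\psi(x^*)$ therefore satisfies

$$F(x^*)=x^*,\qquad\|F-\Phi\|\le Ch\eta,\qquad\|F^S-\phi_T\|_{\mathcal B_{1/2}}\le C\eta. \tag{18}$$

The function $w=(F'f-f\circ F)/h$ is analytic and bounded by $C$ on $\mathcal B_{3/4}$. It measures the failure of $F$ to commute with the true flow. Steps 2 and 3 show that it is small.

*Step 2: passing to Taylor polynomials.* Choose complex affine coordinates with $x^*=0$ in which $f'(0)$ is upper triangular. Scale them so that the closed polydisc of radius $2$ lies in $\mathcal B_{1/2}$.

For $n\ge2$, let $\mathcal P_n$ be the algebra of power series modulo terms of degree greater than $n$. Give it the submultiplicative norm equal to the sum of the moduli of the coefficients. A function bounded by $M$ on the polydisc has norm at most $2^DM$.

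Since $F(0)=f(0)=0$, the operators $Up=p\circ F$ and $Lp=p'f$ act on $\mathcal P_n$, and $e^{tL}p=p\circ\phi_t$. Evaluating on monomials, telescoping the products and using (18), we find

$$\|L\|\le Cn,\qquad\|U-I\|\le C^nh,\qquad\|U^S-e^{TL}\|\le C^n\eta.$$

Let $\mathcal AX=[L,X]=LX-XL$. Since $U$ commutes with $U^S$,

$$(e^{T\mathcal A}-1)U=e^{TL}Ue^{-TL}-U=[\,e^{TL}-U^S,\ U-I\,]\,e^{-TL}. \tag{19}$$

The right side has norm at most $C^nh\eta$. The factor $h$ here is what makes the result uniform in $S$.

*Step 3: the small divisors.* Give the coordinate $y_i$ the weight $D+i$. Every monomial in $f_i-\lambda_iy_i$, where $f_i$ now denotes the $i$th component of $f$, has weight greater than $D+i$. Hence $L=L_0+L_1$, where $L_0y^\alpha=(\alpha\cdot\lambda)y^\alpha$ and $L_1$ strictly raises the weight.

Split $\mathcal A=\mathcal A_0+\mathcal A_1$ accordingly. The matrix unit sending $y^\beta$ to $y^\alpha$ is an eigenvector of $\mathcal A_0$ with eigenvalue $(\alpha-\beta)\cdot\lambda$. Its weight, defined as that of $y^\alpha$ minus that of $y^\beta$, is an integer in $[-2Dn,2Dn]$. The operator $\mathcal A_1$ strictly raises this weight. Therefore, outside the spectrum of $T\mathcal A_0$,

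$$(\zeta-T\mathcal A)^{-1}=\sum_{l=0}^{4Dn}\big[(\zeta-T\mathcal A_0)^{-1}T\mathcal A_1\big]^l(\zeta-T\mathcal A_0)^{-1}. \tag{20}$$

Use the entrywise $\ell^1$ norm on matrices. It differs from the operator norm by a factor of at most $(n+1)^D$, and in it $\|\mathcal A_1\|\le n^C$.

Put $\delta=\frac a2(1+2n)^{-\nu}$, and let $\Sigma$ be the union of the closed discs of radius $\delta$ around the eigenvalues of $T\mathcal A_0$. Its boundary has length at most $n^C$. On this boundary, (20) has norm at most $n^{Cn}$.

By (5), $\Sigma$ is at distance at least $\delta$ from the poles of $\Theta(\zeta)=\zeta/(e^\zeta-1)$. Thus $|\Theta(\zeta)|\le C(1+|\zeta|)/\delta\le n^C$ on $\Sigma$. Cauchy's integral formula gives $\|\Theta(T\mathcal A)\|\le n^{Cn}$. Applying $\Theta(T\mathcal A)$ to (19), we get

$$\|LU-UL\|\le n^{Cn}h\eta.$$

Now $(LU-UL)y_i$ is the Taylor polynomial of degree $n$ of the $i$th component of $hw$. Cauchy's estimate bounds the remaining Taylor terms. On the unit polydisc we therefore have

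$$\|w\|\le n^{Cn}\eta+C(3/4)^n.$$

If $\varepsilon=0$, let $n\to\infty$. Otherwise take $n=\lfloor c'\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$, with $c'$ so small that $n^{Cn}\le\eta^{-1/2}$. Then (17) gives

$$\|w\|_{\mathcal B_{1/2}}+\eta\le\eta':=C\exp\Big(-\frac{c\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big). \tag{21}$$

If this choice gives $n<2$, then (21) holds after enlarging $C$, because $w$ is bounded.

*Step 4: from $S$ steps to one step.* Let $H_t=\phi_{-t}\circ F\circ\phi_t$. Differentiation gives

$$\partial_tH_t=h\,(\phi_{-t}'\circ F\circ\phi_t)\,(w\circ\phi_t).$$

Hence $\|H_t-F\|\le Ch\eta'$ on $\mathcal B_{3/8}$ for $0\le t\le T$.

Write $\phi_{-h}\circ F=\mathrm{id}+hw^*$. The function $w^*$ is bounded by $3\mu$ on $\mathcal B_{7/8}$. Its Lipschitz constant on $\mathcal B_{3/4}$ is thus at most $24\mu\le1/(4T)$. For $y\in\mathcal B(x,1/4)$, the points $z_k=\phi_{-kh}(F^k(y))$ satisfy

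$$z_{k+1}=\phi_{-h}(H_{kh}(z_k))=z_k+hw^*(z_k)+O(h\eta').$$

Also $\|z_S-y\|\le C\eta$, by (18). Lemma B.6 gives $\|w^*(y)\|\le C\eta'$.

Together with (18), this yields $\|\Phi-\phi_h\|\le Ch\eta'$ on $\mathcal B(x,1/4)$. Lemma B.4 with $\rho=1/4$ completes the proof. ∎

### B.8. Proof of Theorem 3.6

We adapt the shear fields of Zhu et al. (2022, Section 3.5). Take $x=0$ and

$$f=\tfrac12\mathbf e_1,\qquad f_\theta(y)=\tfrac12\mathbf e_1+u(2y_1)\mathbf e_2,$$

where $u$ is entire and real on $\mathbb R$. The method integrates $f$ exactly, so $f_h^K=f$ and the error at $x$ is $|u(0)|$. The hypotheses of Theorem 3.1 hold if $|u(2y_1)|\le1/2$ on $\mathcal B(\Omega,1)$. The residual is $R_j(y)=q_j(2y_1)\mathbf e_2$, where

$$q_j(s)=h\sum_{k=0}^{j-1}\sum_ib_i\,u\big(s+(k+c_i)h\big).$$

*An example with zero loss.* If $d\ge2$, put $\zeta=2\pi\mathrm i$. If $d=1$, let $\zeta$ be a fixed zero of $\sum_ib_ie^{c_i\zeta}$. Choose $\Gamma\ge4\pi$ with $\Gamma\ge4(6\tau+1)|\zeta|$ for each applicable choice of $\zeta$, and set

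$$u(s)=\tfrac14e^{-\Gamma/(2dh)}\big(e^{\zeta s/(dh)}+e^{\bar\zeta s/(dh)}\big).$$

This choice is admissible, because $|2y_1|\le2(6\tau+1)$ on $\mathcal B(\Omega,1)$. Every $q_j$ with $j\in\mathcal S$ vanishes identically: the sum over $k$ vanishes if $d\ge2$, and the sum over $i$ vanishes if $d=1$. The error is $\frac12e^{-\Gamma/(2dh)}$.

*General loss.* Let $n$ be the least index in $\{1,\dots,N\}$ with $\Lambda_n\varepsilon\ge e^{-\Gamma n/T}$, and put $n=N+1$ if there is none. By minimality, or by $\varepsilon\le1$ when $n=1$,

$$\mathcal E_\Gamma(\varepsilon)\le2e^{-\Gamma(n-1)/T}. \tag{22}$$

If $n=N+1$ or $n-1>S/2$, then $(n-1)/T\ge1/(2dh)$, and the example with zero loss proves the claim. This includes the case $\varepsilon=0$.

In the remaining case, we also have $\mathcal E_\Gamma(\varepsilon)\le2\Lambda_n\varepsilon$. The supremum defining $\Lambda_n$ is attained, by compactness. Translate and scale an extremal polynomial to obtain $u$ with

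$$|u(0)|=\|u\|_{\mathbb R}=\min\Big\{\frac{\Lambda_n\varepsilon}{5\mu},\ \frac12e^{-4\pi(n-1)/T}\Big\},\qquad\Big|\int_s^{s+jh}u\Big|\le\frac{T\varepsilon}{5\mu}\quad(s\in\mathbb R,\ j\in\mathcal S).$$

Bernstein's growth estimate $|u(s)|\le e^{2\pi(n-1)|\operatorname{Im}s|/T}\|u\|_{\mathbb R}$ shows that $u$ is admissible. Furthermore,

$$\frac1h\int_s^{s+h}q_j=\sum_ib_i\int_{s+c_ih}^{s+(c_i+j)h}u,$$

which is at most $T\varepsilon/5$ in modulus. Since $n-1\le S/2$, the frequencies of $q_j$ are at most $\pi/h$. Thus (6) gives $\|q_j\|_{\mathbb R}\le T\varepsilon$, and so $\mathcal L_{\mathbb R}\le\varepsilon$.

Finally, (22), the bound $\mathcal E_\Gamma(\varepsilon)\le2\Lambda_n\varepsilon$ and $\Gamma\ge4\pi$ give $|u(0)|\ge\mathcal E_\Gamma(\varepsilon)/(10\mu)$. ∎
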